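\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{fct}{Fact}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{exm}{Example}
\newenvironment{prf}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\flag}{\mathsf{flag}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\resume}{\mathsf{resume}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}

\title{On the limits of selector extraction\\ for piecewise constant Filippov systems}
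\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osinenko and Streif gave an algorithm that extracts measurable selectors from representable set-valued maps, and suggested using it to compute Filippov solutions.
This paper determines how far that is possible for vector fields with finitely many rational values on rational polyhedra.
Up to dimension three, every initial state has a solution whose velocity needs only $O(\log(1/\eps))$ constant pieces outside a time set of measure $\eps$, and for rational data an algorithm finds one.
In dimension four, we construct a single field and an open set of initial states for which the number of pieces, along every solution on a fixed horizon, outgrows every computable function.
No algorithm approximates any of these solutions to prescribed accuracy, so sample-and-hold simulation has no computable convergence rate.
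In some higher dimension, the same holds for a field that is constant on finitely many boxes.
\end{abstract}

\noindent\textbf{Keywords:} Selector, differential inclusion, sliding mode, computability, lower bound

\section{Introduction} \label{sec:intro}

Relays, quantized controllers and approximate selectors all lead to piecewise constant dynamics.
Such dynamics are commonly understood through the differential inclusion (DI)
\begin{equation} \label{eqn:DI}
	\dot x \in F(x), \qquad x(0) = x_0, \qquad t \in [0,T],
\end{equation}
where the set-valued function (SVF) $F$ is the Filippov regularization of the vector field.
The basic existence result is the following \cite{Filippov1988,Aubin1984}.

\begin{thm}[Existence of solutions] \label{thm:classical}
	Let $F: \R^d \rightrightarrows \R^d$ be bounded and upper semi-continuous, with non-empty compact convex values.
	Then the solutions of \eqref{eqn:DI} form a non-empty compact set in the uniform norm.
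	The distance from an Euler polygon to this set tends to zero with the step size.
\end{thm}

Osinenko and Streif \cite{Osinenko2021} proved a constructive selector theorem for SVFs that they call \emph{representable}.
Their model example is an SVF that is constant on finitely many intervals \cite[Example~2]{Osinenko2021}, and their algorithm returns piecewise constant approximate selectors.
In \cite[Section~5]{Osinenko2021} they discuss several classes of DIs, including those of sliding mode control.
They observe that solutions are usually built from selectors of the maps $F(\xi(\cdot))$ along successive approximations $\xi$, and suggest that verified computation is therefore possible when $F$ is representable.
Their appendix sketches this for Lipschitz DIs, and the programme is continued in \cite{Osinenko2026}.

We ask whether the Lipschitz condition can be dropped when $F$ is as simple as in the model example.
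To measure the cost, let $N(x,\eps)$ be the least number of pieces of a step function that is $\eps$-close to $F(x(t))$ outside a time set of measure $\eps$.
A familiar system \cite{Filippov1988} shows that finitely many pieces in space need not give finitely many in time.

\begin{exm} \label{exm:spiral}
	Consider
	\[
	\dot x_1 = -\sgn x_1 + 2 \sgn x_2, \qquad \dot x_2 = -2 \sgn x_1 - \sgn x_2, \qquad x_0 = (0,1), \quad T = 1.
	\]
	The axes are crossed transversally, so every solution spirals into the origin along the same segments, the $j$-th of which lasts $3^{-j}$.
	Consecutive velocities are at distance $4$ in the maximum norm.
	Thus, if $\eps < 3^{-2j}$, an admissible step function has a jump inside the union of the time intervals number $2j-1$ and $2j$.
	Hence $N(x,\eps) \ge \frac12 \log_3(1/\eps)$ for every solution $x$.
\end{exm}

We show that, for fields with finitely many rational values on rational polyhedra, this is the worst that can be forced up to dimension three, and that no computable bound holds in dimension four:
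\begin{center}
\begin{tabular}{lll}
	\toprule
	Dimension & $N(x,2^{-m})$ for the best solution & Finding a solution from rational data \\
	\midrule
	$2$ and $3$ & always $O(m)$, and this is attained & one algorithm for all fields \\
	$4$ & can outgrow every computable function & impossible for one fixed field \\
	\bottomrule
\end{tabular}
\end{center}
The failure occurs on an open set of initial states, so discarding a thin exceptional set does not remove it.
It does not contradict the selector theorem of \cite{Osinenko2021}, but it shows that representability cannot replace the Lipschitz condition in the application to DIs.

Differential equations without computable solutions go back to Aberth \cite{Aberth1971} and Pour-El and Richards \cite{PourEl1979}, from whom we take the use of inseparable sets.
Their right-hand sides are continuous and are assembled from infinitely many parts.
Unique solutions of effectively given upper semi-continuous DIs are computable \cite{Collins2009}.
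For a different solution concept and much more general discontinuous fields, Bournez and Gozzi \cite{Bournez2024} obtained a unique solution that encodes the halting set.

The closest work concerns systems with piecewise constant derivatives.
For these, exact reachability is decidable in the plane \cite{Maler1993} and undecidable in dimension three \cite{Asarin1995}.
Asarin and Maler \cite{Asarin1998} used shrinking copies of such systems to perform infinite computations in finite time.
Bournez \cite{Bournez1999} analyzed the accumulation points of switchings and proved that finite-time reachability for purely rational systems is $\Sigma_{d-2}$-complete in dimension $d$.
We borrow from these papers the simulation of machines by polyhedral tubes, the passage to a cone, and the planar Jordan curve argument.
They follow one prescribed trajectory, whereas \eqref{eqn:DI} allows sliding and many continuations after an accumulation point.
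Neither undecidable reachability nor a non-computable accumulation time by itself excludes a computable solution of \eqref{eqn:DI}.
Our main new ingredient is a control of the scale of the computation which makes \emph{every} continuation non-computable and forces the lower bound on $N$.

Section \ref{sec:machines} contains the two ingredients of the construction, and the main result is Theorem \ref{thm:main} in Section \ref{sec:result}.
The matching positive result is Theorem \ref{thm:three} in Section \ref{sec:three}.
Fields on boxes and sample-and-hold simulation are treated in Section \ref{sec:applications}.

\section{Preliminaries} \label{sec:prelim}

We reason classically, and an algorithm is a Turing machine.
The maximum norm is denoted by $|\cdot|$, and $|v - A|$ is the distance from a point to a set.
A finite family of hyperplanes divides $\R^d$ into \emph{faces}, the relatively open polyhedra on which all the defining affine forms have constant sign.
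Faces of dimension $d$ are called \emph{cells}.

\begin{dfn}[Polyhedral field]
	A polyhedral field $f$ on $\R^d$ consists of finitely many rational hyperplanes and a vector $f_Q \in \Q^d$ for each cell $Q$.
	Its regularization is
	\[
	F(x) := \conv \{ f_Q : x \in \bar Q \}.
	\]
	A solution is an absolutely continuous function with $\dot x \in F(x)$ almost everywhere.
	The field is conical if all the hyperplanes contain the origin.
	It is a box field if each of them is parallel to a coordinate hyperplane.
\end{dfn}

Theorem \ref{thm:classical} applies to every such $F$.
On a face $P$, it has a constant value $F_P$, and $P \subseteq \bar Q$ implies $F_Q \subseteq F_P$.
Subdividing cells by further hyperplanes does not change $F$.

\begin{dfn}[Selector size]
	Let $x$ be a solution on $[0,T]$.
	An $\eps$-selector along $x$ is a step function $v$ on $[0,T]$ such that $|v(t) - F(x(t))| \le \eps$ outside a set of Lebesgue measure at most $\eps$.
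	The least number of intervals of constancy of an $\eps$-selector is denoted by $N(x,\eps)$.
\end{dfn}

This number is finite, because $\dot x$ can be approximated in measure by step functions.
A \emph{rational polygon} is a continuous piecewise affine function of time with finitely many breakpoints, all rational in time and space.
A function on $[0,T]$ is \emph{computable} if an algorithm, given $m$, returns a rational polygon within uniform distance $2^{-m}$ of it.

Fix a standard numbering of Turing machines.
For $n = 2^i(2j+1)$, run machine $i$ on input $n$.
If it halts with output $\sigma \in \{0,1\}$, put $n$ into the set $A_\sigma$ and let $\tau(n)$ be its running time.
The sets $A_0, A_1$ are disjoint and infinite, and they have two standard properties.

\begin{fct} \label{fct:sets}
	\begin{enumerate}
		\item No computable $\chi: \N \to \{0,1\}$ equals $0$ on $A_0$ and $1$ on $A_1$.
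		\item For every computable $g: \N \to \N$, the set $A_0$ contains an infinite arithmetic progression on which $\tau(n) \ge g(n)$.
	\end{enumerate}
\end{fct}
\begin{prf}
	If machine $i$ computes $1 - \chi$, then $\chi$ is wrong at $n = 2^i$.
	For the second claim, let machine $i$ make at least $g(n)$ steps on input $n$ and then output $0$, and take the numbers $2^i(2j+1)$.
\end{prf}

\section{Rule systems and their realization} \label{sec:machines}

In this section, we first realize discrete systems by conical fields, and then design the particular system that we need.
A rectangle is a product of two non-degenerate closed intervals with rational endpoints.

\begin{dfn}[Rule system]
	A rule $e$ consists of rectangles $R_e, R'_e$, a factor $\lambda_e \in \Q_{>0}$ and a map $\phi_e: R_e \to R'_e$.
	In each coordinate, $\phi_e$ is either the increasing affine bijection between the sides, or a rational constant interior to the side of $R'_e$.
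	A rule system is a finite family of rules in which the $R_e$ are pairwise disjoint and the $R'_e$ are pairwise disjoint.
\end{dfn}

We write a point of $\R^4$ with positive last coordinate as $r \cdot (y,h,1)$, where $y = (y_1,y_2)$.
We call $r$ its \emph{scale} and $(y,h) \in \R^3$ its \emph{position}.
The unit vectors of $\R^4$ are $\uu_1, \dots, \uu_4$.

\begin{lem}[Realization] \label{lem:lap}
	For every rule system there are a conical polyhedral field on $\R^4$ and a constant $C$ with the following property.
	For each rule $e$, each $y \in \inter R_e$ and each $r > 0$, there is a solution, called a lap, from $r \cdot (y,0,1)$ to $\lambda_e r \cdot (\phi_e(y),0,1)$ such that
	\begin{enumerate}
		\item it lasts at most $Cr$, and every solution starting at one of its points follows it to its end;
		\item for $0 < t < r$ it has position $(y,t/r)$ and scale $r$, and $F = \{\uu_3\}$ there;
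		\item at no other time is its position in $\bigcup_{e'} R_{e'} \times (0,1)$;
		\item $F = \{-\uu_3\}$ on a part of it that lasts at least $\lambda_e r$.
	\end{enumerate}
\end{lem}
\begin{prf}
	We list finitely many rational polytopes of positions with disjoint interiors, and assign a velocity to the cone over each of them.
	Elsewhere the field is zero.
	Notice that a velocity $(a,0)$, $a \in \R^3$, keeps the scale $r$ fixed and moves the position with velocity $a/r$.

	\emph{Moves.}
	Each of the following moves takes a rectangle $R$ at height $h = j$ to a rectangle $R'$ at height $j+1$, and occupies the convex hull of the two.

	(a) \emph{Changing a side.}
	Let $R = [a_0,a_1] \times J$ and $R' = [a'_0,a'_1] \times J$.
	In the $(y_1,h)$-plane, cut the resulting trapezoid along the diagonal from $(a_1,j)$ to $(a'_0,j+1)$.
	Assign the velocity $(a'_0 - a_0,0,1,0)$ to the part containing the bottom, and $(a'_1 - a_1,0,1,0)$ to the other part.
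	For $0<s<1$, the point with $y_1 = (1-s)a_0 + s a_1$ meets the diagonal at height $j+1-s$ and arrives at $y_1 = (1-s)a'_0 + s a'_1$.
	The other side is changed in the same way.

	(b) \emph{Rescaling.}
	Let $c$ be the center of $R$, let $\mu \in \Q_{>0}$ and $R' = c + \mu(R - c)$.
	Assign the velocity $\uu_3 + (1-\mu)(c,j,1)$.
	Then $r(y - c)$ is constant, $r(h - j)$ has derivative $1$, and $\dot r = 1 - \mu$.
	So a point $y$ entering at scale $r$ leaves after time $r/\mu$, at $c + \mu(y - c)$ and at scale $r/\mu$.
	The case $\mu = 1$ is called \emph{resting}.

	(c) \emph{Sliding.}
	Let $R = R' = [a_0,a_1] \times J$ and let $a \in (a_0,a_1)$ be rational.
	Assign the velocity $\uu_3 - 2(a_1 - a_0) \sgn(y_1 - a) \uu_1$.
	Along any solution, $|y_1 - a|$ decreases at a fixed rate while it is positive.
	It vanishes before height $j + \frac12$ and then stays zero.
	The same can be done for $y_2$.

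	\emph{Stacking the moves.}
	We start from the rectangles $R_e$ at height $0$ and let all of them rest in the first layer.
	In each later layer, one rectangle moves and the others rest.
	By (a), shrink each $R_e$ to a concentric square of small rational side $\eta$.
	Apply (b) with $\mu = 1/\lambda_e$, and restore the side $\eta$ by (a).
	Next, translate the squares one at a time by (a), first to distinct auxiliary points that are not centers of any $R_e$ or $R'_e$, and then to the centers of the $R'_e$.
	For this, use rational axis-parallel paths that avoid the current centers of the other squares.
	Expand the squares to the $R'_e$ by (a), and apply (c) to the constant coordinates of $\phi_e$.

	The paths can be fixed before $\eta$.
	For small $\eta$, the moves before the translations stay over $R_e$, those after them stay over $R'_e$, and a translated square misses all the others.
	Hence the polytopes of different rules are disjoint.
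	At some height $H$, the moves have applied $\phi_e$ and multiplied the scale by $\lambda_e$.

	\emph{Return.}
	Take an integer $L$ such that all the rectangles lie in $(-L,L)^2$, and set $b = L+1$.
	For $1 \le u \le 2L+1$ and $|y_2| \le L$, consider the following path in the coordinates $(y_1,h)$:
	\[
	(b-u,H) \to (b-u,H+u) \to (b+u,H+u) \to (b+u,-u) \to (b-u,-u) \to (b-u,0).
	\]
	Its legs sweep five polytopes with disjoint interiors, none of which meets $(-L,L)^2 \times (0,H)$.
	Assign them the velocities $\uu_3, \uu_1, -\uu_3, -\uu_1, \uu_3$.
	This completes the lap, and gives the time bound and claims 2--4.

	\emph{Uniqueness.}
	Regard the two halves of a move (c) as one polytope.
	The lap runs through interiors of the polytopes, where solutions are unique forward in time.
	It passes from one polytope to the next at a relative interior point of a two-dimensional interface.
	Near such a point only the velocities of these two polytopes occur, and all of them cross the hyperplane of the interface strictly and in the same direction.
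	The same holds for their convex combinations.
	Therefore every solution enters the next polytope at once, and claim 1 follows.
\end{prf}

The next system enumerates $A_0$ and $A_1$ at smaller and smaller scales.
Whenever it finds a number $n$, it climbs back to a scale of order $4^{-n}$ to signal which set contains $n$.
It then spends a time of order $2^{-n}$ on a very large number of very short laps.

\begin{lem}[Scale control] \label{lem:machine}
	There are an integer $\Pi \ge 2$ and a rule system containing a rule $e_0$ with constant $\phi_{e_0}$ and further distinct rules $e_{\sigma,c}$, for $\sigma \in \{0,1\}$ and $0 \le c < \Pi$, with the following property.
	Starting from any $y^0 \in \inter R_{e_0}$ and $W_0 = 1$, the recursion
	\[
	y^j \in \inter R_{e_j}, \qquad y^{j+1} = \phi_{e_j}(y^j), \qquad W_{j+1} = \lambda_{e_j} W_j
	\]
	continues forever, and
	\begin{enumerate}
		\item $\sum_j W_j < \infty$;
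		\item for each $\sigma$, the steps that use one of the rules $e_{\sigma,c}$ correspond bijectively to the numbers $n \in A_\sigma$; at such a step, $2^c W_j = 4^{-n}$ and $y^j$ lies in a fixed rectangle $K_{\sigma,c} \subset \inter R_{e_{\sigma,c}}$;
		\item for each $n \in A_0 \cup A_1$ there is an integer $\gamma > \tau(n)$ such that $W_j = W_{j+1} = 2^{-n}/\gamma$ for at least $\lfloor \gamma/\Pi \rfloor$ indices $j \ge 1$.
	\end{enumerate}
\end{lem}
\begin{prf}
	\emph{The program.}
	We use a register program with finitely many registers $\nu_1, \nu_2, \ldots$, initially zero.
	An ordinary instruction either increments a register, or branches on whether a register is zero and decrements it if it is not.
	Such programs compute all computable functions \cite{Minsky1967}.
	Our program also has four instructions $\flag_0, \flag_1, \wait, \resume$ that change no register.
	The instruction $\resume$ is the successor of $\wait$ and of no other instruction, and the first instruction $q_0$ is ordinary.

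	The program runs through $s = 1,2,\ldots$ and writes $s = 2^n(2t+1)$.
	It tests whether $n \in A_0 \cup A_1$ with $\tau(n) = t$, which is decidable.
	If so, and $n \in A_\sigma$, it executes
	\begin{itemize}
		\item $\flag_\sigma$ with $\nu_1 = n$ and $\nu_2 = 0$, while $s$ is kept in another register; and later
		\item $\wait$ and $\resume$ with $\nu_1 = n$, $\nu_2 = s$ and all other registers zero.
	\end{itemize}
	These four instructions are executed at no other time.
	Since infinitely many different $n$ are flagged, the program never repeats a configuration.

	\emph{Two counters.}
	Following Minsky \cite{Minsky1967}, encode the registers by $\gamma = 2^{\nu_1} 3^{\nu_2} 5^{\nu_3} \cdots$, and let $\Pi$ be the product of the primes used.
	The current instruction $q$ and the residue $c = \gamma \bmod \Pi$ determine the next instruction $q'$ and the rational number $\rho$ by which $\gamma$ is multiplied.
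	Both $\rho c$ and $\rho \Pi$ are integers.
	Number the pairs $(q,c)$ by distinct integers $\iota(q,c) \in [1,\ell]$.
	Consider a machine with counters $a,b \ge 0$, states $\mathsf{start}$, $q^*$, $q$ and $(q,c)$, and the transitions
	\[
	\begin{array}{lrcll}
		\text{(T0)} & (\mathsf{start};0,0) & \to & (q_0^*;1,0), & \\
		\text{(T1)} & (q^*;a,b) & \to & (q;a,0), & b \le \ell, \\
		\text{(T2)} & (q;a,b) & \to & (q;a-\Pi,b+1), & a \ge \Pi, \\
		\text{(T3)} & (q;c,b) & \to & ((q,c);\rho c,b), & \text{one for each } c < \Pi, \\
		\text{(T4)} & ((q,c);a,b) & \to & ((q,c);a+\rho\Pi,b-1), & b \ge 1, \\
		\text{(T5)} & ((q,c);a,0) & \to & ((q')^*;a,\iota(q,c)). &
	\end{array}
	\]
	Their domains are pairwise disjoint.
	So are their ranges: those in the states $q^*$ and $q$ are distinguished by $b$, and those in $(q,c)$ by $\rho c < \rho\Pi$.
	If $\gamma = k\Pi + c$, the instruction $q$ is simulated by the $2k+3$ configurations
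	\begin{equation} \label{eqn:sweep}
		(q^*;\gamma,b), \qquad (q;\gamma - i\Pi,i), \qquad ((q,c);\rho(c + i\Pi),k-i), \qquad 0 \le i \le k.
	\end{equation}

	\emph{Weights.}
	Give the starting configuration weight $1$.
	Give each configuration in \eqref{eqn:sweep}, with counters $a,b$, the weight
	\[
	W = 4^{-\nu_1} \, 3^{-\nu_2} \, 2^{-\alpha a - \beta b}.
	\]
	Here $\nu_1,\nu_2$ are the registers before $q$ is executed, and $(\alpha,\beta)$ depends on the state as follows:
	\begin{center}
	\begin{tabular}{lccc}
		\toprule
		Instruction $q$ & state $q^*$ & state $q$ & state $(q,c)$ \\
		\midrule
		ordinary & $(1,0)$ & $(1,1)$ & $(1,1)$ \\
		$\flag_\sigma$ & $(1,0)$ & $(1,0)$ & $(1,0)$ \\
		$\wait$ & $(1,0)$ & $(1,0)$ & $(0,0)$ \\
		$\resume$ & $(0,0)$ & $(0,0)$ & $(1,0)$ \\
		\bottomrule
	\end{tabular}
	\end{center}
	Each transition multiplies $W$ by a rational factor that depends on the transition alone.
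	This is clear for (T0), (T2) and (T4).
	In (T1), $\alpha a$ is unchanged and $\beta b$ is zero on both sides.
	In (T3), $\beta b$ is unchanged and both values of $a$ are known.
	In (T5), $\alpha a$ is unchanged, both values of $b$ are known, and $(q,c)$ determines the change of $\nu_1, \nu_2$.
	These factors will be the $\lambda_e$.

	For an ordinary instruction, each weight in \eqref{eqn:sweep} is at most $2^{-k}$.
	No pair $(q,\gamma)$ is repeated, so each $k$ occurs at most $\ell$ times.
	Hence the ordinary instructions contribute at most $\ell \sum_k (2k+3) 2^{-k}$ in total.
	For the flag of $n$, the weights are $4^{-n} 2^{-a}$ and each $a$ occurs at most three times, which contributes at most $6 \cdot 4^{-n}$.
	For $\wait$ and $\resume$ we have $\gamma = 2^n 3^s$, and each weight is at most $4^{-n} 3^{-s} = 2^{-n}/\gamma$.
	Together they contribute at most $2(2k+3) 2^{-n}/\gamma \le 10 \cdot 2^{-n}$.
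	Each $n$ is treated at most once, so the weights are summable.

	Let $e_{\sigma,c}$ be (T3) for $q = \flag_\sigma$.
	One of these is applied exactly once in each execution of $\flag_\sigma$, at weight $4^{-n} 2^{-c}$.
	During $\wait$, the transition (T4) is applied $k = \lfloor \gamma/\Pi \rfloor$ times at the constant weight $2^{-n}/\gamma$, and $\gamma \ge s > \tau(n)$.

	\emph{Rectangles.}
	Number the states by integers $\kappa$, and encode $(\kappa;a,b)$ by $y = (4\kappa + 8^{-a}, 8^{-b})$.
	Replace intervals of integers by real intervals as follows:
	\[
	[m,m'] \mapsto [\tfrac12 \, 8^{-m'}, 2 \cdot 8^{-m}], \qquad [m,\infty) \mapsto [-8^{-m}, 2 \cdot 8^{-m}].
	\]
	Disjoint intervals go to disjoint subintervals of $[-1,2]$.
	The numbers $8^{-a}$, for $a$ in a given interval, lie in a compact subset of the interior of its image.
	Shifting an interval by $\Delta$ multiplies its image by $8^{-\Delta}$.

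	The domain and the range of each transition are products of two intervals in one state, and each counter is either shifted or set to a constant.
	The transitions thus become a rule system.
	For $e_0$ we take (T0), with both coordinates regarded as constant.
\end{prf}

\section{Lower bound in dimension four} \label{sec:result}

\begin{thm} \label{thm:main}
	There are a conical polyhedral field on $\R^4$, a non-empty open set $O \subset \R^4$ and an integer $T$ such that the set $\Sol$ of all solutions on $[0,T]$ with $x(0) \in O$ has the following properties.
	\begin{enumerate}
		\item For every computable $g: \N \to \N$ there is $m_0$ such that $N(x,2^{-m}) \ge g(m)$ for all $m \ge m_0$ and all $x \in \Sol$.
		\item No algorithm returns, for every $m$, a rational polygon within uniform distance $2^{-m}$ of an element of $\Sol$, even if this element may depend on $m$.
		In particular, no element of $\Sol$ is computable.
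	\end{enumerate}
\end{thm}
\begin{prf}
	Apply Lemma \ref{lem:lap} to the system of Lemma \ref{lem:machine}.
	Choose an integer $T > 2C \sum_j W_j$ and set
	\[
	O := \{ r \cdot (y,h,1) : y \in \inter R_{e_0}, \ 0 < h < 1, \ 1 < r < 2 \}.
	\]
	Let $x \in \Sol$ have initial scale $r_0 \in (1,2)$.
	Its initial point lies on a lap of $e_0$.
	By induction, $x$ finishes this lap and then performs the laps of $e_1, e_2, \ldots$, the $j$-th of which starts at $r_0 W_j \cdot (y^j,0,1)$.
	They fill an interval $[0,t^*)$ with $t^* < T$.
	We use nothing about $x$ after $t^*$.

	\emph{Claim 1.}
	Let $n \in A_0 \cup A_1$ and $\eps \le 2^{-n}/(2\Pi)$, and take $\gamma$ from Lemma \ref{lem:machine}.
	Let $v$ be an $\eps$-selector along $x$ with $N = N(x,\eps)$ pieces.
	At least $\lfloor \gamma/\Pi \rfloor$ laps contain two time intervals of length at least $2^{-n}/\gamma$ on which $F(x(t))$ is $\{\uu_3\}$ and $\{-\uu_3\}$, respectively.
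	If $v$ has no jump inside such a lap, then one of the two intervals belongs to the exceptional set, because $\eps < 1$.
	There are at most $N - 1$ jumps, so
	\[
	\left( \lfloor \gamma/\Pi \rfloor - N + 1 \right) \frac{2^{-n}}{\gamma} \le \eps.
	\]
	It follows that
	\begin{equation} \label{eqn:lower}
		N(x,\eps) \ge \gamma \left( \frac1\Pi - 2^n \eps \right) \ge \frac{\tau(n)}{2\Pi}.
	\end{equation}
	We may assume that $g$ is non-decreasing.
	By Fact \ref{fct:sets}, $\tau(n) \ge 2\Pi g(2n)$ on an infinite arithmetic progression in $A_0$.
	For all large $m$, this progression meets $[m/2, m - \log_2(2\Pi)]$.
	Then \eqref{eqn:lower} with $\eps = 2^{-m}$ gives the claim.

	\emph{Claim 2.}
	For $\sigma \in \{0,1\}$, define
	\begin{align*}
		Z_\sigma & := \bigcup_{c < \Pi} \{ r \cdot (y,\tfrac12,1) : y \in K_{\sigma,c}, \ 1 \le 2^c r \le 2 \}, \\
		U_\sigma & := \bigcup_{c < \Pi} \{ r \cdot (y,h,1) : y \in \inter R_{e_{\sigma,c}}, \ 0 < h < 1, \ \tfrac12 < 2^c r < 4 \}.
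	\end{align*}
	The sets $U_0, U_1$ are open and disjoint, and $Z_\sigma \subset U_\sigma$ is compact.
	Fix a rational $\delta > 0$ such that the closed $2\delta$-neighborhood of each $Z_\sigma$ lies in $U_\sigma$.
	The closed $\delta$-neighborhood $V_\sigma$ of $Z_\sigma$ is a finite union of rational polytopes.

	Before $t^*$, a solution $x \in \Sol$ can visit $4^{-n} U_\sigma$ only in the first layer of a lap of some $e_{\sigma,c}$.
	There $2^c r = r_0 4^{-n'}$ for some $n' \in A_\sigma$, and $\frac12 < r_0 4^{n-n'} < 4$ forces $n' = n$.
	Conversely, the lap corresponding to $n \in A_\sigma$ passes through $4^{-n} Z_\sigma$.
	Thus
	\begin{equation} \label{eqn:visit}
		n \in A_\sigma \implies x|_{[0,t^*)} \text{ visits } 4^{-n} Z_\sigma \text{ and avoids } 4^{-n} U_{1-\sigma}.
	\end{equation}

	Suppose that the algorithm exists.
	Given $n$, compute a rational polygon $\xi$ within $4^{-n}\delta$ of some $x \in \Sol$.
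	By rational arithmetic, find which of the disjoint closed sets $4^{-n} V_0$ and $4^{-n} V_1$ is met first by $\xi$.
	Let $\chi(n)$ be its index, or $0$ if neither is met.
	If $n \in A_\sigma$, then by \eqref{eqn:visit} the polygon meets $4^{-n} V_\sigma$ before $t^*$ and does not meet $4^{-n} V_{1-\sigma}$ before $t^*$.
	Hence $\chi(n) = \sigma$, contrary to Fact \ref{fct:sets}.
\end{prf}

\section{Extractability up to dimension three} \label{sec:three}

We now show that neither part of Theorem \ref{thm:main} can hold in a lower dimension.
The reason is that infinite switching can be confined to finitely many arcs of the following kind.

\begin{dfn}[Spiral] \label{dfn:spiral}
	A spiral of a polyhedral field on $\R^3$ is given by points $p,y \in \R^3$, matrices $M_0 = I, M_1, \dots, M_k = M$, faces $Q_i$ and non-zero vectors $v_i \in F_{Q_i}$, $0 \le i < k$, such that
	\begin{enumerate}
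		\item $M^n y \to 0$;
		\item for all $n \ge 0$ and $i < k$, the points $p + M_i M^n y$ and $p + M_{i+1} M^n y$ lie in $\bar Q_i$, and the second minus the first is a non-negative multiple of $v_i$.
	\end{enumerate}
	The spiral is the arc that joins these points successively with the velocities $v_i$ and ends at $p$.
\end{dfn}

Condition 1 holds if and only if some power of $M$ is a strict contraction on the span $E$ of $y, My, M^2y$.
In that case $M^n y$ decays geometrically, and
\begin{equation} \label{eqn:sum}
	\sum_{n \ge 0} M^n y = (I - M|_E)^{-1} y.
\end{equation}
So a spiral is a solution of finite duration, and this duration is rational if the data are.
By a \emph{segment} we mean a solution with constant velocity.

\begin{prp} \label{prp:structure}
	For every polyhedral field on $\R^3$, every $x_0 \in \R^3$ and every $T > 0$, some solution of \eqref{eqn:DI} is a finite concatenation of segments and spirals.
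	If $x_0$ and $T$ are rational, then all their data can be taken rational.
\end{prp}

The proof is in the appendix.
We also use a theorem of Ouaknine and Worrell \cite{Ouaknine2014}: it is decidable whether all terms of a given rational linear recurrence sequence of order at most five are non-negative.

\begin{thm} \label{thm:three}
	Let $f$ be a polyhedral field on $\R^d$ with $d \le 3$, and let $x_0 \in \R^d$ and $T > 0$.
	There are a solution $x$ of \eqref{eqn:DI} and a constant $C = C(f,x_0,T)$ such that $N(x,2^{-m}) \le Cm$ for all $m \ge 1$.
	For rational $x_0$ and $T$, one algorithm finds such a solution from $(f,x_0,T)$: for each $m$, it returns a rational polygon within $2^{-m}$ of $x$ and a $2^{-m}$-selector along $x$ with at most $Cm$ pieces.
\end{thm}
\begin{prf}
	By adding coordinates with zero velocity, we may assume $d = 3$.
	In a spiral, the first $O(m)$ segments take all but $2^{-m}$ of the time.
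	Hence, for any finite concatenation of segments and spirals, $\dot x$ equals a step function with $O(m)$ pieces outside a set of measure $2^{-m}$.
	Proposition \ref{prp:structure} gives the first claim.

	For the second, we search for a rational concatenation.
	Whether a rational segment is a solution is decided by cutting it at the hyperplanes.
	Condition 1 of Definition \ref{dfn:spiral}, when true, is confirmed by finding a contracting power of $M|_E$, which also gives an explicit rate of decay.
	Condition 2 consists of finitely many assertions that a rational affine function of $M^n y$ is non-negative for all $n$.
	These are rational linear recurrence sequences of order at most four, so the condition is decidable.
	Durations are computed from \eqref{eqn:sum}.

	Thus every correct rational concatenation is eventually confirmed, and no incorrect one is.
	The search terminates by Proposition \ref{prp:structure}.
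	Truncating the spirals according to their rates of decay gives the polygons and the selectors.
\end{prf}

The procedure is summarized in Algorithm \ref{alg:three}; we claim no bound on the length of the search.
By Example \ref{exm:spiral}, the order $m$ is optimal for $d = 2$ and, after adding a coordinate, for $d = 3$.

\begin{algorithm}[H]
	\caption{Solution and selector extraction for $d \le 3$}
	\label{alg:three}
	\begin{algorithmic}
		\Require Polyhedral field $f$, rational $x_0$ and $T$, accuracy $2^{-m}$
		\State Enumerate all finite lists of rational data for segments and spirals, and test them in parallel
		\State Take the first confirmed list that starts at $x_0$, has matching endpoints and lasts $T$
		\State Truncate its spirals so that the omitted tails have total duration and length at most $2^{-m}$
		\State \Return the polygon with the tails replaced by chords, and its derivative
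	\end{algorithmic}
\end{algorithm}

\section{Applications} \label{sec:applications}

We first return to the setting of \cite{Osinenko2021}, where domains are built from boxes.
On a bounded rational box, the regularization of a box field takes finitely many values, all rational polytopes.
Its level sets $\{x : |v - F(x)| \le \delta\}$, for rational $v$ and $\delta$, are explicit finite unions of possibly degenerate boxes.
It is thus representable in the same way as \cite[Example~2]{Osinenko2021}.\footnote{As that example requires, we read the covering condition in \cite[Definition~7]{Osinenko2021} for finite families of points that are $\delta$-dense in the range.}

\begin{crl} \label{crl:box}
	Both conclusions of Theorem \ref{thm:main} hold for a box field in some dimension $D$, with a suitable horizon and an open box of initial states.
\end{crl}
\begin{prf}
	Let $f$ be the field of Theorem \ref{thm:main}.
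	Let $l_1, \dots, l_k$ be rational linear forms defining its hyperplanes, where we may assume that the first four are the coordinates.
	Set $Lx = (l_1(x), \dots, l_k(x))$.
	For $s \in \{-1,1\}^k$, let
	\[
	K_s := \{ x \in \R^4 : s_i l_i(x) \ge 0 \text{ for all } i \}.
	\]
	Choose a relative interior point of $K_s$ and a cell $Q(s)$ whose closure contains it.
	Each $l_i$ either vanishes on $K_s$, or has the sign $s_i$ at that point and hence on $Q(s)$.
	Therefore $K_s \subseteq \overline{Q(s)}$.
	If $s$ is the sign vector of a cell, then $Q(s)$ is that cell.

	Define a box field $\tilde f$ on $\R^k$ by the value $L f_{Q(s)}$ on the orthant with signs $s$.
	The closure of this orthant contains $Lx$ exactly when $x \in K_s$.
	So the regularization satisfies $\tilde F(Lx) = L F(x)$.
	All its values lie in $L\R^4$, and hence its solutions from $Lx_0$ are exactly the images of the solutions of $f$ from $x_0$.

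	Fix a rational $x_0 \in O$.
	On $\R^{k+1}$, with coordinates $(z,\theta)$, consider the box field
	\[
	\dot\theta = 1, \qquad
	\dot z_i = \begin{cases}
		-\sgn(z_i - l_i(x_0)), & \theta < 0, \\
		\tilde f_i(z), & \theta > 0.
	\end{cases}
	\]
	Take the horizon $T+2$ and the initial states with $|z - Lx_0| < 1$ and $-2 < \theta < -1$.
	Every solution has $z(t_0) = Lx_0$ at $t_0 = -\theta(0)$.
	So the first four coordinates of $z(t_0 + \cdot)$ form an element $x$ of $\Sol$.

	Restricting and projecting an $\eps$-selector gives an $\eps$-selector along $x$ with no more pieces.
	A polygon within $2^{-m}$ of $(z,\theta)$ determines $t_0$ within $2^{-m}$.
	Since speeds are bounded, it yields a polygon within $O(2^{-m})$ of $x$.
	Both conclusions now follow from Theorem \ref{thm:main}.
\end{prf}

For these fields, $F(\xi(\cdot))$ is a step SVF with finitely many rational breakpoints whenever $\xi$ is a rational polygon.
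So each stage of an iteration $\xi_{n+1}(t) = x_0 + \int_0^t v_n$, with $v_n$ a rational step selector of $F(\xi_n(\cdot))$, can be carried out exactly.
Nevertheless, for rational initial states in the open sets above, no effective choice of the selectors and of a stopping index brings the iterates within a prescribed distance of a solution.

The same applies to simulation with a sampled controller.
Consider four integrators $\dot x = u$ under the feedback $u = f(x)$ of Theorem \ref{thm:main}, where each lower-dimensional face uses the value of a fixed adjacent cell.

\begin{crl} \label{crl:euler}
	Fix a rational $x_0 \in O$.
	Let $\mathcal E(k)$ be the uniform distance from the sample-and-hold trajectory with period $T/k$ to the set of solutions of \eqref{eqn:DI}.
	Then $\mathcal E(k) \to 0$, but no computable function $k(m)$ satisfies $\mathcal E(k(m)) \le 2^{-m}$ for all $m$.
\end{crl}
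\begin{prf}
	The trajectory is an Euler polygon, and it is a rational polygon computable from $k$.
	Apply Theorems \ref{thm:classical} and \ref{thm:main}.
\end{prf}

\section{Conclusion}

For polyhedral fields, dimension four is exactly where selector extraction along Filippov solutions can break down.
Below it, a solution can be computed from rational data, and logarithmically many pieces suffice.
In dimension four, one field defeats every algorithm and every computable bound on the number of pieces, on an open set of initial states.
Verified computation of solutions therefore needs an assumption on the dynamics in addition to representability.
For box fields we have not determined the least dimension of failure: it is finite by Corollary \ref{crl:box} and at least four by Theorem \ref{thm:three}.
The construction uses exact coefficients, and we make no claim about perturbations of the field.

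\section*{Appendix}

We prove Proposition \ref{prp:structure}.
Faces of dimension $2$, $1$ and $0$ are called walls, edges and vertices.
For a face $P$ and a vector $v$, let $P_v$ be the face containing $x + tv$ for $x \in P$ and small $t > 0$.
It does not depend on $x$.
We start with a standard fixed-point argument.

\begin{fct} \label{fct:ray}
	Every face $P$ has a rational vector $v$ with $v \in F_{P_v}$.
\end{fct}
\begin{prf}
	The map $v \mapsto F_{P_v}$ sends $F_P$ to non-empty compact convex subsets of $F_P$.
	Its graph is closed, because $v_j \to v$ and $P_{v_j} = Q$ imply $P_v \subseteq \bar Q$.
	By Kakutani's theorem, it has a fixed point.
	For a given face $Q$, the conditions $P_v = Q$ and $v \in F_Q$ form a finite system of rational linear equations and inequalities.
	If this system has a real solution, then it has a rational one.
\end{prf}

\noindent We now turn to the proposition itself.

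\begin{prf}
	Fix a vector $v(P)$ as in Fact \ref{fct:ray} for each face $P$.
	From a point of $P$, move with velocity $v(P)$ until the relative boundary of $P_{v(P)}$ is reached, or forever if it is not.
	Then repeat from the point reached.
	If the restart times accumulate, pass to the limit, which exists since speeds are bounded, and restart there.
	Transfinite recursion gives a Lipschitz curve $x$ on $[0,\infty)$.
	Its restart times, called \emph{nodes}, form a closed well-ordered set.
	This set is countable, so $x$ is a solution.

	A segment between consecutive nodes ends on a face of smaller dimension than the face it runs through.
	In particular, a segment that ends on a wall runs through a cell.
	Suppose two consecutive segments run through cells and meet on a wall.
	The first velocity points towards the wall and the second away from it.
	So the two cells are different, and both velocities cross the wall in the same direction.

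	Let $t^*$ be a limit node, let $p = x(t^*)$, and let $P$ be the face of $p$.
	Choose an open ball $B$ around $p$ that meets only those of the given planes which contain $p$.
	Inside $B$, the faces coincide with cones with apex $p$, and all of them except $P$ have dimension greater than $\dim P$.
	Choose $t_0 < t^*$ with $x([t_0,t^*]) \subset B$.
	A segment starting in $P \cap B$ cannot end in $B$, because its signs with respect to the planes through $p$ are constant after the start.
	Hence
	\begin{equation} \label{eqn:avoid}
		x(t) \notin P \quad \text{for every node } t \in [t_0,t^*).
	\end{equation}
	Segments do not end in cells, so \eqref{eqn:avoid} implies that $P$ is an edge or a vertex.
	We show in both cases that $x$ reaches $p$ along a spiral.

	\emph{Case 1: $P$ is an edge.}
	No other edge or vertex meets $B$, so $(t_0,t^*)$ contains no limit node.
	Its nodes therefore form a sequence tending to $t^*$, and they all lie on walls.
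	The cells around $P$ are wedges.
	Each segment crosses a wedge from one wall to the other, and the next segment crosses the next wedge.
	Thus $x$ circles around $P$, and the sequence of walls is periodic.

	We also need to know that $v(P)$ is parallel to $P$ in this case.
	It cannot lead into a wedge, since the velocity of each wedge points out through one of its walls.
	It cannot lead into a wall, since all the vectors in $F$ on that wall cross it strictly.

	\emph{Case 2: $P$ is a vertex.}
	A limit node in $(t_0,t^*)$ would lie on an edge.
	By Case 1, the following segment would run along that edge, and within $B$ it could end only at $p$.
	This contradicts \eqref{eqn:avoid}.
	So the nodes in $(t_0,t^*)$ again form a sequence $s_j \uparrow t^*$.
	Put $y_j = x(s_j) - p \ne 0$.

	Suppose first that $y_{j+k} = \mu y_j$ for some $j$, some $k \ge 1$ and some $\mu > 0$.
	Within $B$, the construction commutes with dilations about $p$, so this relation persists for all larger $j$.
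	Since $y_j \to 0$, we have $\mu < 1$, and we obtain a spiral with $M = \mu I$.

	Otherwise, each edge carries at most one of the nodes, and we may assume that they all lie on walls.
	Project $x - p$ radially to the unit sphere.
	The resulting curve $\Gamma$ is simple.
	Indeed, no segment is radial.
	If the projections of two open segments met, the segments would lie in the same cell and have the same velocity.
	They would then be dilates of each other, with positively proportional endpoints.

	A wall projects to an arc $J$, which $\Gamma$ always crosses from the same side to the other.
	The crossing points are monotone along $J$, by the Poincar\'e--Bendixson argument (cf.\ \cite{Maler1993}).
	To recall it, let $a,b$ be consecutive crossings.
	The parts of $\Gamma$ and $J$ between them form a Jordan curve.
	After $b$, the curve $\Gamma$ runs in the complementary region adjacent to the outgoing side of the subarc $(a,b)$.
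	The incoming side of this subarc, and the part of $J$ beyond $a$, lie in the other region.
	So the next crossing lies beyond $b$.

	The points of a wall whose segments end on a given next wall form a convex cone, and hence project to a subarc of $J$.
	There are finitely many such subarcs, and a monotone sequence eventually stays in one of them.
	Thus, for large $j$, the wall at $s_j$ determines the wall at $s_{j+1}$.
	The sequence of walls is therefore eventually periodic.

	\emph{From periodic walls to a spiral.}
	The passage from a wall to a given next wall is the projection onto the plane of the latter along a fixed rational velocity.
	This is a rational affine map that fixes $p$.
	Start at a node in the periodic part, with point $p+y$, and let $k$ be the period.
	Let $M_i$ be the linear part of the composition of the first $i$ projections, and $M = M_k$.
	The successive nodes have the points $p + M_i M^n y$, and $M^n y \to 0$.
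	This is a spiral.

	Every limit node is thus preceded by an interval without limit nodes.
	Since the nodes are closed and well-ordered, $[0,T]$ contains only finitely many limit nodes.
	Outside their spirals it contains only finitely many nodes.
	This gives the required concatenation.

	Finally, let $x_0$ and $T$ be rational, and proceed by induction along the concatenation.
	A segment from a rational point to the next node has rational duration and endpoint.
	The end $p$ of a spiral is rational if it is a vertex.
	If $p$ lies on an edge, then $u = My - y$ is rational, being the difference of the points at two earlier nodes.
	So $-y = \sum_{n \ge 0} M^n u$ is rational by \eqref{eqn:sum}, and hence so is $p$.
	In the case $M = \mu I$, the ratio $\mu$ is rational, and the intermediate $M_i$ can be any rational matrices sending $y$ to the respective vectors $y_j$.
	The durations of the spirals are rational by \eqref{eqn:sum}, and the last segment is cut at the rational time $T$.
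\end{prf}

\end{document}
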